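# On the Smoothness and Concavity of the Capacity of Phase-Shift Keying with Hard-Decision Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity $C_M$ of hard-decision detected $M$-ary PSK over the additive white Gaussian noise (AWGN) channel is studied as a function of the SNR. A convergent low-SNR expansion to all orders is obtained. At zero SNR, $C_M$ is shown to be analytic for even $M$ and to have exactly $(M-1)/2$ finite derivatives for odd $M$. The sign of the second derivative is determined at every positive SNR: $\ddot C_M\le-\frac1{40}\sin^2(\pi/M)\,\dot C_M<0$ for every $M\ne3$, while $C_3$ has exactly one inflection point. For $M\neq3$, the bit energy of PSK at zero spectral efficiency is proved to be the minimum over all input distributions with the same detector. Strict concavity for $M\ne3$ is extended to coherent fading and noncoherent Rician fading.

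## I. Introduction

The energy cost of hard decisions in phase modulation has been studied for several decades. Pierce [1] found the bit energy of hard-detected $M$-PSK at zero spectral efficiency, which amounts to finding $\dot C_M(0)$. Verdú [2] obtained $\ddot C_4(0)$. Kramer *et al.* [3] observed numerically that 3-PSK is most energy efficient at a nonzero rate. Gursoy [4, Theorem 1] computed $\ddot C_M(0)$ for every $M$ and showed that it is infinite only for $M=3$. In [4] and its journal version [5], numerical results indicate that for $M\neq3$ the bit energy is smallest at zero spectral efficiency.

More is known for special constellation sizes. Concavity for $M=2$, and hence for $M=4$, goes back to the work of Singh, Dabeer and Madhow on one-bit quantization [6]. Khan [7, Lemmas 9 and 10] gives a recent proof together with the Taylor series of the binary capacity. The closest result is that of Bernardo, Zhu and Evans [8, Proposition 2], which states strict concavity for $M=2^b$ and every rotation of the constellation.

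In this paper, we strengthen [4, Theorem 1] in two directions. Theorem 1 replaces the second-order expansion by a convergent series and finds the exact number of derivatives at zero SNR. Theorem 2 determines the sign of the second derivative for every SNR and every $M$. To our knowledge, the exact order of smoothness for odd $M\ge5$ and the global shape of $C_M$ for $M\neq2^b$ are new, and the quantitative bound in Theorem 2 is new for $M=2^b\geq 8$ as well. Our proofs do not use [8].

## II. Channel Model

The received signal is
$$r=hX+n,$$
where $n$ is circularly symmetric Gaussian noise of variance $N_0$, independent across symbols. With $M$-PSK, $M\ge2$, the input takes the values $\sqrt{\mathcal E}e^{j2\pi l/M}$, $l=0,\dots,M-1$. We write
$$s=\mathrm{SNR}=\mathcal E/N_0,\qquad \delta=\pi/M.$$
The detector outputs $Y=l$ when $(2l-1)\delta\le\arg r<(2l+1)\delta$. Logarithms are natural, and dots denote derivatives in $s$.

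Let $P_l$ be the probability that $Y=l$ when $h=1$ and $X=\sqrt{\mathcal E}e^{j\theta}$, and put
$$D(s,\theta)=\log M+\sum_{l=0}^{M-1}P_l\log P_l .$$
This is the divergence of the output distribution from the uniform one. It is also the rate of equiprobable $M$-PSK rotated by $\theta$. The hard-decision capacity studied in [4] is $C_M(s)=D(s,0)$, and by [1], [4],
$$\dot C_2(0)=\frac2\pi,\qquad \dot C_M(0)=\frac{M^2}{4\pi}\sin^2\delta\quad(M\ge3).\tag{1}$$

## III. PSK over AWGN Channels

We take $h=1$ and begin with the behavior at zero SNR. With $\operatorname{sinc}u=(\sin u)/u$, define
$$F(z,w)=e^{-zw}\sum_{p,q\ge0}\frac{\Gamma(1+\frac{p+q}2)}{p!\,q!}\operatorname{sinc}((p-q)\delta)\,z^pw^q,$$
and let $c_{pq}$ be the coefficient of $z^pw^q$ in $F\log F$.

**Theorem 1.** *For every $M\ge2$ and $0\le s\le1/16$,*
$$C_M(s)=\sum_{n\ge2}\alpha_ns^{n/2},\qquad \alpha_n=\sum_{p+q=n,\ M\mid p-q}c_{pq},\qquad|\alpha_n|\le4^n.$$
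*If $M$ is even, then $\alpha_n=0$ for all odd $n$, and $C_M$ is analytic at zero. If $M$ is odd, then $\alpha_n=0$ for odd $n<M$, and $\alpha_M\ne0$. In that case $C_M$ has exactly $(M-1)/2$ finite derivatives at zero.*

*Proof:* As in [4], we use the variable $a=\sqrt s$. The density of the received phase $\beta$, measured from the signal, is
$$\frac{e^{-a^2}}{\pi}\int_0^\infty \rho\, e^{-\rho^2+2a\rho\cos\beta}d\rho=\frac{e^{-a^2}}{2\pi}\sum_{n\ge0}\frac{\Gamma(1+n/2)}{n!}(2a\cos\beta)^n.$$
Integration over a sector gives $MP_l=F(ae^{j\theta_l},ae^{-j\theta_l})$, where $\theta_l=2l\delta-\theta$. For $|z|,|w|\le1/4$,
$$|F-1|\le e^{1/16}\sum_{n\geq 0}\frac{\Gamma(1+n/2)}{2^nn!}-1<0.71.$$
Hence $F\log F$ is analytic on a neighborhood of this polydisc. Averaging over $l$ gives
$$D(s,\theta)=\sum_{M\mid p-q}c_{pq}\,s^{(p+q)/2}\cos((p-q)\theta).\tag{2}$$
This proves the expansion and the vanishing statements.

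The $M$ values $F(ae^{j\theta_l},ae^{-j\theta_l})$ average to one, also for complex $a$. Moreover, $|F\log F-F+1|\le\sum_{n\ge2}\frac1{n(n-1)}=1$. Cauchy's estimate on $|a|=1/4$ therefore gives $|\alpha_n|\le4^n$.

Now let $M$ be odd, so that $\alpha_M=2c_{M0}$. We have
$$F(z,0)=1+\sum_{n\ge1}b_nz^n,\qquad b_n=\frac{\Gamma(1+n/2)}{n!}\operatorname{sinc}(n\delta).$$
Each $b_n$ is an algebraic multiple of $\pi^{-1/2}$ if $n$ is odd, and of $\pi^{-1}$ if $n$ is even. Thus $c_{M0}$ is a polynomial in $\pi^{-1/2}$ of degree at most $M$ with algebraic coefficients. A product $b_{n_1}b_{n_2}\cdots$ with $\sum n_i=M$ contributes to degree $M$ only if every $n_i$ is 1 or 2.

Here $b_1=u\pi^{-1/2}$ and $b_2=u^2v\pi^{-1}$, with $u=\frac M2\sin\delta$ and $v=\frac2M\cot\delta$. The coefficient of degree $M$ is therefore
$$-u^M\sum_{i=0}^{(M-1)/2}\binom{M-i}{i}\frac{(-v)^i}{(M-i)(M-i-1)}.\tag{3}$$

Let $\zeta=e^{2j\delta}$, so that $\cot\delta=j(\zeta+1)/(\zeta-1)$. Since $M$ is odd, $j\notin\mathbb Q(\zeta)$. Hence $\mathbb Q(\zeta,j)$ has an automorphism that fixes $\zeta$ and sends $j$ to $-j$. It sends $v$ to $-v$, and so it maps the sum in (3) to a sum of positive numbers. Thus (3) is nonzero. Because $\pi$ is transcendental, $c_{M0}\ne0$. $\square$

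*Remark:* The terms through $s^2$ are those of [4], including $\alpha_3=2b_1b_2-b_1^3/3\approx0.1718$ for $M=3$. Theorem 1 shows that this singularity recurs at order $s^{M/2}$ for every odd $M$. The use of rotational symmetry to remove low harmonics is standard, and appears in [7] for one-bit MIMO channels.

The next result describes the second derivative away from zero.

**Theorem 2.** *For every $M\ne3$ and every $s>0$,*
$$\ddot C_M(s)\le-\frac1{40}\sin^2\!\Big(\frac\pi M\Big)\,\dot C_M(s)<0.\tag{4}$$
*For $M=3$, there is an $s_0>0$ such that $\ddot C_3>0$ on $(0,s_0)$ and $\ddot C_3<0$ on $(s_0,\infty)$.*

*Proof:* We write $\ddot D$ as a sum over the decision boundaries and compare its terms with explicit functions. Three published inequalities are used.

- A density proportional to a unit-covariance Gaussian density times a log-concave function has covariance at most $I$ (Brascamp and Lieb [9]).
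- The third central moment of a real log-concave variable of variance $\sigma^2$ is at most $2\sigma^3$ in absolute value (Bubeck and Eldan [10, Lemma 2]).
- The logarithmic mean $L(a,b)=(a-b)/\log(a/b)$ of positive numbers is at most $(a^{1/3}+b^{1/3})^3/8$ (Lin [11]).

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put
$$R(x)=\frac{\Phi(x)}{\varphi(x)}=\int_0^\infty e^{\rho x-\rho^2/2}d\rho,\qquad \mu=\frac{R'}R=x+\frac1R,\qquad R_0=R(0)=\sqrt{\pi/2}.$$
All derivatives of $R$ are positive, and $R'=1+xR$. We write $x_\pm=\max(\pm x,0)$.

**Step 1: A sum over boundaries.** Let $\Omega$ be the planar sector $0\le\arg z\le2\delta$, and put
$$K(x,v)=\log\int_\Omega e^{xz_1+vz_2-|z|^2/2}dz .$$
Let $Z$ be an $\mathcal N((x,v),I)$ vector conditioned on $\Omega$, and let $m(x,v)=K_v=E\{Z_2\}>0$. Define
$$\Lambda(x,y)=K(x,y)-K(x,-y),\qquad A(x,y)=\Phi(x)\frac{\Lambda(x,y)}y=\Phi(x)\int_{-1}^1m(x,yw)\,dw.$$

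Set $t=\sqrt{2s}$, $\beta_l=(2l-1)\delta-\theta$, and $(x_l,y_l)=t(\cos\beta_l,\sin\beta_l)$. Sectors $l-1$ and $l$ are mirror images in their common boundary, so $\log(P_{l-1}/P_l)=\Lambda(x_l,y_l)$. The divergence theorem gives
$$t\frac{dP_l}{dt}=y_{l+1}\varphi(y_{l+1})\Phi(x_{l+1})-y_l\varphi(y_l)\Phi(x_l).$$
Summing by parts, and then differentiating again, we obtain
$$t^2\dot D=\sum y^2\varphi(y)A,\qquad t^4\ddot D=\sum y^2\varphi(y)\,(xA_x+yA_y-y^2A).\tag{5}$$
Unindexed sums run over the $M$ points $(x_l,y_l)$. We will prove that
$$S:=t^4\ddot D+\frac1{40}\sum y^4\varphi(y)A\le0\tag{6}$$
in each of the following cases:

- $M\in\{2,4\}$, with any $t>0$ and any $\theta$;
- $M\ge5$ and $0<t\le3/2$, with any $\theta$;
- $M\ge5$ and $\theta=0$, with any $t>0$.

For $\theta=0$, every nonzero $y_l$ satisfies $y_l^2\ge t^2\sin^2\delta$. Hence (5) and (6) imply (4).

**Step 2: Estimates for one boundary.** Put $k=9/20$ and
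$$H(y)=\sqrt k\,y\coth(\sqrt k\,y)-1,\qquad \epsilon(y)=(1-4/y^2)_+H(y),$$
with $H(0)=\epsilon(0)=0$. These functions satisfy
$$H\le ky^2/3,\qquad H+\epsilon\le ky^2/2.\tag{7}$$
The first bound is standard, and it gives the second for $|y|\le2$. For $|y|>2$, use $H\le w-1$ with $w=\sqrt{1+ky^2}$. The second bound then reduces to $(3-w)(w^2-1)\le8k=3.6$. The left side is at most $16/(3\sqrt3)<3.1$.

**Lemma 1.** *For $M\ge2$, we have $m_v\le\min(1,m^2)$, the Hessian of $m$ is at most $mI$, and $yA_y\le HA$. In particular, $A(x,y)\le e^{ky^2/6}A(x,0)$.*

*Proof:* Let a star denote the law of $Z$ reweighted by $z_2/m$. The covariance matrices $\Sigma$ and $\Sigma^*$ of the two laws are at most $I$ by [9]. Differentiation gives
$$\nabla m=\operatorname{Cov}(Z,Z_2),\qquad \frac{\operatorname{Hess}m}m=\Sigma^*-\Sigma+\frac{\nabla m\,\nabla m^{T}}{m^2}.\tag{8}$$

Write $\sigma^2=m_v=\Sigma_{22}$ and $u=\sigma/m$. The density $e^{-V}$ of $Z_2$ on $z>0$ is proportional to $\varphi(z-v)\Phi(x-z\cot2\delta)$, with the last factor omitted for $M=2$. Thus $V''\ge1$. With $m^*=E^*\{Z_2\}=m(1+u^2)$, integration by parts gives
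$$m\Sigma^*_{22}\le E\{Z_2(Z_2-m^*)V'(Z_2)\}=2m-m^*=m(1-u^2).$$
Hence $u<1$. The Cauchy–Schwarz inequality now gives $\nabla m\nabla m^T\le m^2\Sigma$, and (8) gives the Hessian bound.

Since $m_{vv}$ is the third central moment of $Z_2$, (8) and [10] give, respectively,
$$m_{vv}/m\le(1-u^2)(1-\sigma^2),\qquad m_{vv}/m\le2u\sigma^2.$$
It follows that $\frac{m_{vv}}m\big(\frac1{1-u^2}+\frac1{2u}\big)\le1$. By the tangent bound at $u=1/2$,
$$\frac1{1-u^2}+\frac1{2u}\ge\frac49+\frac{16u}9+\frac1{2u}>\frac{20}9.$$
Thus $m_{vv}\le km$, and $\Lambda_{yy}=\int_{-y}^ym_{vv}\,dv\le k\Lambda$ for $y\ge0$. The function $\Lambda_y\sinh(\sqrt ky)-\sqrt k\Lambda\cosh(\sqrt ky)$ therefore starts at zero and is nonincreasing. This is the inequality $yA_y\le HA$ for $y\geq0$, and $A$ is even in $y$. $\square$

**Lemma 2.** *For $M\ge4$, we have $A(x,y)\ge A(x,0)$, $m_x\ge0$, $|m_{xv}|\le m/2$, and*
$$A_{xx}+xA_x\le(1+\epsilon)A,\qquad \frac1{R(x)}\le\frac{A_x}A\le\frac{1+\epsilon(y)}{\mu(x)}.\tag{9}$$

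*Proof:* Take $y>0$; the other values follow by symmetry and continuity. Now $\cot2\delta\ge0$, so at $v=0$ the density $g$ of $Z_2$ is nonincreasing on $[0,\infty)$. With $m_0=m(x,0)$, the difference $g(m_0+z)-g(m_0-z)$ is nonpositive for $0<z<m_0$ and nonnegative for $z>m_0$. Its integral against $z$ over $z>0$ is zero. Since $\sinh(yz)/z$ increases, its integral against $\sinh(yz)$ is nonnegative. This says that $\Lambda\ge2ym_0$, which is the first claim.

The function $E\{Z_1\mid Z_2=z\}=x+1/R(x-z\cot2\delta)$ is nondecreasing in $z$ and at least $\mu(x)$. Hence $E\{Z_1\}\ge\mu(x)$, and both $m_x=\Sigma_{12}$ and $\Sigma^*_{12}$ are nonnegative. Both are at most $1/2$, because $0\le\Sigma,\Sigma^*\le I$. By (8),
$$m_{xv}/m=\Sigma^*_{12}-(1-u^2)\Sigma_{12}\in[-\tfrac12,\tfrac12].$$
The lower bound in (9) follows from $m_x\ge0$.

The field $ze^{xz_1+vz_2-|z|^2/2}$ is tangent to the boundary of $\Omega$, so its divergence integrates to zero. This gives
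$$K_{xx}+K_{vv}+K_x^2+K_v^2-xK_x-vK_v=2.$$
Differentiating in $v$, and using $K_x\ge\mu$ and $m_x\ge0$, we get
$$m_{xx}+(2\mu-x)m_x\le m+vm_v-\Xi,\qquad \Xi:=m_{vv}+2m\sigma^2.\tag{10}$$

Since $|m_{vv}|\le2\sigma^3\le2m\sigma^2$, we have $\Xi\ge2(m_{vv})_+$. With integrals taken over $-y\le v\le y$,
$$\int vm_v=\int\frac{y^2-v^2}2\,m_{vv}\le\frac{y^2}4\int\Xi.$$
Also, $\int vm_v=y\Lambda_y-\Lambda\le H\Lambda$ by Lemma 1. Together these give $\int(vm_v-\Xi)\le\epsilon\Lambda$. Integrating (10) and multiplying by $\Phi(x)/y$ proves the first inequality in (9).

Fix $y$ and put $\tilde A=A^{1/(1+\epsilon)}$, so that $\tilde A''+x\tilde A'\le\tilde A$. The function $B=\varphi R'=x\Phi+\varphi$ satisfies the same relation with equality. Hence
$$(\tilde A'B-\tilde AB')/\varphi=\tilde A'R'-\tilde AR$$
is nonincreasing in $x$. For $x\le0$ it is at most $\tilde A'$. Since $\tilde A$ is positive and increasing, $\liminf_{x\to-\infty}\tilde A'=0$. Thus $\tilde A'R'\le\tilde AR$ everywhere, which is the remaining bound. $\square$

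**Step 3: The cases $M=2,3,4$.** For $M=2$ and $M=4$, the function $m$ does not depend on $x$. The terms $xA_x$ in (5) then cancel between opposite boundaries, and Lemma 1 gives (6).

For $M=3$ and $\theta=0$, put $x=t/2$ and $y=\sqrt3t/2$. Then (5) reads
$$\dot C_3=\tfrac32\varphi(y)\Phi(x)G(t),\qquad G(t)=\int_0^1\nu(w)\,dw,\qquad \nu(w)=m(x,yw)+m(x,-yw).$$
The Hessian bound of Lemma 1 gives $G''\le\int_0^1\frac{1+3w^2}4\nu(w)\,dw$.

Here the density of $Z_2$ is $\varphi(z-v)$ times a nondecreasing function, so $m\ge v$. Since $0\le m_v\le1$, it follows that $\nu(w)/w$ is nonincreasing. The mean of $w^2$ under the weight $\nu$ is therefore at most its mean under the weight $w$, which is $1/2$. Thus $G''\le\frac58G$. As $\Phi$ is log-concave,
$$\frac{d^2}{dt^2}\log\dot C_3\le-\frac34+\frac58<0.$$
The function $\dot C_3$ increases initially because $\alpha_3>0$. It cannot increase forever because $C_3\le\log3$. This proves the claim for $M=3$.

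In the remaining steps $M\ge5$, and $\langle\cdot\rangle$ denotes the average over the points $(x_l,y_l)$. Harmonics of orders one through four average to zero, so
$$\langle xy^2\rangle=0,\quad\langle y^2\rangle=\frac{t^2}2,\quad\langle x^2y^2\rangle=\frac{t^4}8,\quad\langle x^4\rangle=\langle y^4\rangle=\frac{3t^4}8,\quad|\langle xy^4\rangle|\le\frac{t^5}{16}.\tag{11}$$
By the Cauchy–Schwarz inequality,
$$\langle x_\pm y^2\rangle=\tfrac12\langle|x|y^2\rangle\le t^3/8,\qquad\langle|xy^3|\rangle\le\sqrt3\,t^4/8.\tag{12}$$
The product $e_0=\varphi(x_l)\varphi(y_l)$ does not depend on $l$. We put $U=A/\varphi(x)$. By (9),
$$U(x,0)/R(x)\ \text{is nondecreasing},\qquad U(x,0)/R'(x)\ \text{is nonincreasing}.\tag{13}$$

**Step 4: $t\le0.6$, any $\theta$.** Put $f=A_x/\varphi(x)$ and $U_0=U(0,0)$. Lemma 1 gives $U(x,y)\le1.03\,U(x,0)$ and
$$S\le Me_0\,\langle xy^2f-0.825\,y^4U\rangle.$$
We need three estimates. First, Lemma 2, (13), and the convexity of $R$ and $R'$ give
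$$U\ge U_0(1+R_0x-x_+).$$

Second, $f_x\le U$ by (9). On $[0,0.6]$, the convex function $(R(x)-R_0)/x$ is at most $1+0.91x$, because $R(0.6)<2.178$. With (13), this gives
$$x\,[f(x,y)-f(0,y)]\le1.03\,U_0\,x^2(1+0.91x_+).$$

Third, $f(0,y)=\int_{-1}^1(m+R_0m_x)(0,yw)\,dw$. Using $|m_{xv}|\le m/2$,
$$|f(0,y)-f(0,0)|\le\frac{e^{ky^2/6}-1}{R_0}U_0+\frac{R_0}2\int_0^1\Lambda(0,|y|w)\,dw\le(0.04+0.26)|y|U_0.$$

The constant $f(0,0)$ contributes nothing, since $\langle xy^2\rangle=0$. By (11) and (12),
$$\begin{aligned}\frac S{Me_0U_0}&\le\big\langle1.03x^2y^2+0.3|xy^3|-0.825y^4+0.94t^2x_+y^2-0.825R_0xy^4\big\rangle\\&\le t^4(-0.115+0.183t)<0.\end{aligned}$$

**Step 5: Reduction to an inequality for $R$.** Put $\kappa(x)=x/\mu(x)$ for $x\ge0$, and $\kappa(x)=x/R(x)$ for $x<0$. Let $c=\kappa(x)-\frac34y^2$, and note that $\kappa<1$. We claim that
$$xA_x+yA_y-\tfrac{39}{40}y^2A\le c\,A(x,0).\tag{14}$$
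By (7), (9) and Lemma 1, the left side is at most $cA(x,y)$. If $c\le0$, Lemma 2 gives (14). If $c>0$, then $y^2<4/3$ and $\epsilon=0$. With $u=ky^2/6$, the left side is then at most
$$(c-u)A\le c(1-u)e^uA(x,0)\le cA(x,0).$$

On the circle $x^2+y^2=t^2$, the quantity $c$ is negative for $x\le0$ and increases on $[0,t]$. It changes sign at a single point $x_*$. By (13) and (14),
$$S\le Me_0\,\frac{U(x_*,0)}{R'(x_*)}\,\langle y^2R'c\rangle.$$
Moreover, $R'\kappa=xR+x_-(R-\mu)$.

For the half-plane, $m(x,v)=\mu(v)$, so Lemma 1 gives $0<\mu'\le\mu^2$. Since $\mu'=1-\mu/R$, we have $\mu<R$, and hence $\mu'\le\mu R=R'$. Thus $R-\mu\le R_0-1/R_0<0.456$ for $x\le0$. In view of (12), inequality (6) follows once we show that
$$\Psi(t):=\big\langle\tfrac34y^4R'(x)-xy^2R(x)\big\rangle\ge0.057\,t^3.\tag{15}$$

**Step 6: $0.6\le t\le1.5$, any $\theta$.** Write
$$R(x)=R_0+x+\frac{R_0}2x^2+\frac{x^3}3+\frac{R_0}8x^4+T(x).$$
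With $\chi_n=\langle\cos n\beta\rangle$, the polynomial part contributes to $\Psi/t^4$ exactly
$$\frac5{32}+\frac{5t^2}{192}+\frac{5R_0}{64}t\chi_5+\frac{13}{384}t^2\chi_6+\frac{R_0}{128}t^3\chi_7.$$
At most one of $\chi_5,\chi_6,\chi_7$ is nonzero. Hence the last three terms total at least $-0.098t$.

By the integral form of Taylor's remainder, $T(x)/x^4$ is increasing, and $T(x)/x^5$ is positive and increasing. Thus $T'\ge4T/x$, and
$$\tfrac34y^4T'-xy^2T\ge\frac{T(x)}x\,y^2(4y^2-t^2)\ge-\frac{x^4\,T(t)}{16\,t}.$$
Since $R(1.5)<7.2052$, we have $T(t)\le0.148t^5$. By (11), the remainder contributes at least $-0.0079t^2$ to $\Psi/t^4$. Therefore
$$\Psi/t^4\ge0.156-0.098t+0.018t^2\ge0.138-0.062t.$$
The concave function $t(0.138-0.062t)$ exceeds $0.06$ at both $t=0.6$ and $t=1.5$. This proves (15) in this range.

**Step 7: $t\ge1.5$, $\theta=0$.** We use a discrete form of integration by parts.

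**Lemma 3.** *For $M\ge5$, $\theta=0$ and $\xi\ge0$,*
$$\big\langle\sin^2\!\beta\,\cos\beta\;e^{\xi\cos\beta}\big\rangle\le0.647\,\xi\,\big\langle\sin^4\!\beta\;e^{\xi\cos\beta}\big\rangle.$$

*Proof:* Put $a_n=\sin n\delta$ and $g_n=e^{\xi\cos n\delta}$. By symmetry, it suffices to sum over odd $n$ with $1\le n<M$. The numbers $V_i=a_{i-1}a_ia_{i+1}/(2a_3)$ satisfy
$$V_{n+1}-V_{n-1}=a_n^2\cos n\delta,\qquad V_0=V_{M-1}=V_M=0.$$
Summation by parts gives
$$\sum_na_n^2\cos(n\delta)\,g_n=\xi\sum_iw_i\,L(g_{i-1},g_{i+1}),\qquad w_i=\frac{a_1}{a_3}a_{i-1}a_i^2a_{i+1},$$
where $i$ is even and $2\le i\le M-2$.

We distribute $\sum_na_n^4g_n$ among these indices. Term $n$ gives two thirds to $i=n-1$, and one third to $i=n+1$ if that index occurs. There are two exceptions: term $n=1$ goes entirely to $i=2$, and for $M=5$ so does term $n=3$.

Write the amount received by $i$ as $w_i(pg_{i-1}+qg_{i+1})$. We need
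$$L(g_{i-1},g_{i+1})\le0.647\,(pg_{i-1}+qg_{i+1}).$$
Since $L\le g_{i-1}$, it suffices that $p\ge1.55$. By [11] and Hölder's inequality, we also have $L\le\frac18J^2(pg_{i-1}+qg_{i+1})$, where $J=p^{-1/2}+q^{-1/2}$. Hence $J\le2.275$ suffices as well.

Let $u=2\cos\delta$. For $i=2$ and $M=5$, we get $J=\sqrt5$. For $i=2$ and $M\ge6$, we get $J=u+\sqrt{3/2}\,u/(u^2-1)^2$. This is convex on $[\sqrt3,2]$ and less than $2.273$ at both endpoints.

For $i\ge4$, put $\rho=a_{i+1}/a_{i-1}$ and $N=u^2(u^2-1)$. Then
$$p=\frac N{3\rho(1+\rho)^2},\qquad J=p^{-1/2}\Big(1+\frac1{\sqrt2\rho^2}\Big).$$
Suppose first that $M\ge10$, so that $N>9.47$.

- If $\rho\le0.6$, then $p>2$.
- If $0.6\le\rho\le1.5$, then $J\sqrt N$ is convex in $\log\rho$ and less than $6.98$ at both endpoints. Hence $J<2.27$.
- If $\rho\ge1.5$, note that $\rho$ decreases with $i$. Thus $p$ is at least its value at $i=4$, which is $a_3^4/(3a_1a_4^2a_5)$. Since $a_4\le\frac43a_3$ and $a_1a_5=a_3^2-a_2^2\le\frac59a_3^2$, we get $p\ge27/80$. Hence $J<2.27$.

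For $M\le9$, only the following pairs remain.

| $(M,i)$ | $(6,4)$ | $(7,4)$ | $(8,4)$ | $(8,6)$ | $(9,4)$ | $(9,6)$ |
|---|---|---|---|---|---|---|
| Bound | $p>1.77$ | $J<2.18$ | $J<2.07$ | $p>3.3$ | $J<2.05$ | $J<2.07$ |

This proves the lemma. $\square$

Apply Lemma 3 with $\xi=\rho t$, and integrate against $t^3e^{-\rho^2/2}d\rho$ over $\rho>0$. This gives $\langle xy^2R\rangle\le0.647\langle y^4R'\rangle$, and so $\Psi\ge0.103\langle y^4R'\rangle$.

It remains to see that $\langle y^4R'\rangle\ge3t^4/8$. For $M\ge6$, this follows from $R'\ge1+R_0x$ and $\langle xy^4\rangle=0$. For $M=5$, the function $\langle\sin^4\!\beta\,R'(t\cos\beta)\rangle$ is convex in $t$ and equals $3/8$ at zero. At $t=1.5$ it exceeds $\frac25(0.119\cdot6+0.818\cdot0.41)>3/8$, so the bound holds for all $t\ge1.5$.

Thus $\Psi\ge0.103\cdot\frac38t^4>0.057t^3$. This proves (15) and completes the proof of Theorem 2. $\square$

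*Remark:* The factor $\sin^2(\pi/M)$ in (4) has the correct order. For $M\ge4$, one term of (5) and Lemma 2 give $\dot C_M(s)\ge\varphi(0)A(0,0)\sin^2\!\delta\;e^{-s\sin^2\delta}$. Hence $1/40$ cannot be replaced by a constant larger than one. For rotated constellations with $M\ge5$, we have proved concavity only for $s\le9/8$, whereas the statement in [8] for $M=2^b$ covers all rotations and all SNRs.

We now turn to the bit energy $E_b/N_0=s\log2/C_M(s)$. The first corollary confirms the numerical observations in [3]–[5].

**Corollary 1.** *For $M\ne3$, the bit energy increases strictly with the SNR, and its infimum is $\log2/\dot C_M(0)$. For $M=3$, it decreases strictly to a unique minimum at a positive SNR and then increases strictly.*

*Proof:* The derivative of $C_M(s)/s$ has the sign of $s\dot C_M-C_M$. This function vanishes at zero and has derivative $s\ddot C_M$. For $M\ne3$ it is therefore negative. For $M=3$ it first increases and then decreases, and it must become negative because $C_3(s)/s\to0$. $\square$

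The next corollary removes the restriction to PSK. Let $C_M^*(s)$ be the supremum of $I(X;Y)$ over all complex inputs with $E\{|X|^2\}\le sN_0$, for the same $M$-sector detector.

**Corollary 2.** *For $M\ne3$, we have $C_M^*(s)\le\dot C_M(0)s$ for all $s$. Hence the minimum bit energy over all inputs is*
$$\frac{E_b}{N_0}\bigg|_{\min}=\begin{cases}\dfrac\pi2\log2,&M=2,\\[2mm]\dfrac{4\pi\log2}{M^2\sin^2(\pi/M)},&M\ge4.\end{cases}$$
*For each fixed $M\ge5$, moreover, $C_M^*(s)=C_M(s)+O(s^{M/2})$ as $s\to0$.*

*Proof:* Since $H(Y)\le\log M$,
$$I(X;Y)\le E\{D(|X|^2/N_0,\arg X)\}.\tag{16}$$
By (5), $\dot D(0,\theta)=\varphi(0)A(0,0)\sum_l\sin^2\beta_l\le\dot C_M(0)$. Thus (6) gives $D(\tau,\theta)\le\dot C_M(0)\tau$ when $M\in\{2,4\}$ or $\tau\le9/8$.

For $M\ge5$ and $\tau\ge9/8$, the capacity of the unquantized channel gives
$$D(\tau,\theta)\le\log(1+\tau)<0.671\tau,\tag{17}$$
while $\dot C_M(0)\ge\dot C_5(0)>0.687$ by (1). With (16), this proves the first claim.

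Now fix $M\ge5$. By (6), (11) and the positivity of $A$, there is a $c>0$ such that $\ddot D(\tau,\theta)\le-2c$ for $0<\tau\le9/8$ and all $\theta$. By (2), uniformly in $\theta$,
$$D(s,\theta)-C_M(s)=O(s^{M/2}),\qquad\dot D(s,\theta)-\dot C_M(s)=O(s^{M/2-1}).$$
Taylor's formula at $s$ and completion of the square give
$$D(\tau,\theta)\le C_M(s)+\dot C_M(s)(\tau-s)+O(s^{M/2}+s^{M-2})$$
uniformly for $\tau\le9/8$. For small $s$, this also holds for $\tau\ge9/8$ by (17), because $\dot C_M(s)>0.671$ and $C_M(s)\ge s\dot C_M(s)$. Substituting into (16), and using $M-2\ge M/2$ and $C_M^*\ge C_M$, completes the proof. $\square$

For $M\ge5$, the wideband slopes computed for PSK in [4] are therefore also those of the capacity with unrestricted inputs.

## IV. PSK over Fading Channels

### A. Coherent Fading Channels

Suppose that the fading is ergodic with $0<E\{|h|^2\}<\infty$. Only the receiver knows $h$, and it removes the phase of $h$ before detection. As in [4], the PSK capacity is
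$$C_{M,\mathrm c}(s)=E\{C_M(|h|^2s)\}.$$

**Theorem 3.** *For $M\ne3$, $C_{M,\mathrm c}$ is strictly concave. The received bit energy $E\{|h|^2\}s\log2/C_{M,\mathrm c}(s)$ increases strictly with $s$, and its infimum is $\log2/\dot C_M(0)$.*

*Proof:* By Theorem 2, the integrand is strictly concave in $s$ whenever $h\ne0$. By monotone convergence, $C_{M,\mathrm c}(s)/s\to\dot C_M(0)E\{|h|^2\}$ as $s\downarrow0$. $\square$

### B. Noncoherent Fading Channels

Suppose that the fading coefficients are i.i.d. proper complex Gaussian with mean $d>0$ and variance $\gamma^2$, and that neither terminal knows them. Given a PSK symbol $X$, the received signal is Gaussian with mean $dX$ and variance $\gamma^2\mathcal E+N_0$. Hence
$$C_{M,\mathrm{nc}}(s)=C_M\!\left(\frac{d^2s}{1+\gamma^2s}\right).$$

**Theorem 4.** *At zero SNR, $C_{M,\mathrm{nc}}$ is analytic for even $M$ and has exactly $(M-1)/2$ finite derivatives for odd $M$. For $M\ne3$, it is strictly concave, and the received bit energy $(d^2+\gamma^2)s\log2/C_{M,\mathrm{nc}}(s)$ increases strictly from its infimum*
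$$\Big(1+\frac{\gamma^2}{d^2}\Big)\frac{\log2}{\dot C_M(0)}.$$

*Proof:* The map $s\mapsto d^2s/(1+\gamma^2s)$ is analytic, strictly increasing and concave, with slope $d^2$ at zero. Theorem 1 gives the first claim; for odd $M$, the first fractional term is $\alpha_Md^Ms^{M/2}$. For $M\ne3$, $C_M$ is increasing and strictly concave by Theorem 2, so the composition is strictly concave. Its slope at zero is $d^2\dot C_M(0)$. $\square$
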